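# When Is Unbiased Subdata Selection Exact? Sharp Thresholds for Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased subdata selection (Ye and Xie, 2020) trains a classifier on a selected part of the data and evaluates fairness on the selection variables, which are read as indicators of correct classification. No constraint enforces this reading. This paper asks when the fairness reported by the model is the fairness of the classifier it returns. We give a criterion that is necessary and sufficient up to its boundary. It covers general monotone margin losses, all four fairness measures of the framework, and both linear and unrestricted scores. When the criterion holds and the labels are noisy, the selection and the classifier agree up to a constant times the optimality gap, with an extra $O(n\log N/N)$ term for linear scores on $N$ samples in dimension $n$. When it fails, every near-optimal solution can report an equal opportunity gap near 0 while the true gap is near 1. Demographic parity is the only one of the four measures that tolerates an unlimited penalty, and only if the classifier uses the sensitive feature. For the hinge loss, its critical threshold is $t=1$. For the logistic loss, it is $\ln 2$ with linear scores and $2\ln 2$ with unrestricted scores. Finally, we show that a strong penalty on the misclassification gap yields minimax fairness, and that relabeling points instead of discarding them can make every measure exact.

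## 1 Introduction

Group fairness measures count correct and incorrect predictions, which makes them hard to optimize. Ye and Xie (2020) give each data point a binary variable $z_i$ and solve

$$
\min_{f,\;z\in\{0,1\}^N}\ \frac1N\sum_{i=1}^N z_i\big(\ell(y_if(x_i))-t\big)+\lambda\|w\|_2^2+\rho F(z).\tag{1}
$$

Here $f$ is a score with slope $w$, $\ell$ is a loss, and $t$ is a threshold. The term $F(z)$ is a fairness measure computed as if $z_i=1$ meant that point $i$ is classified correctly. For a convex loss, the problem is convex in $f$, and it can be solved in $z$ by sorting.

When $\rho>0$, the optimizer can lower $F(z)$ without making the classifier fairer. It can select misclassified points, and it can discard correctly classified ones. Both actions also change the data on which $f$ is trained, so the classifier may still follow the selection. This paper determines when it does.

### 1.1 Relevant Literature

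**Selection for Fairness:** Ye and Xie (2020) study Fisher consistency of (1) only for $\rho=0$. Wang et al. (2021) describe (1) as a nonconvex approximation and propose a different model that bounds the equal opportunity gap conservatively. Roh et al. (2021) select low-loss samples under group quotas. Asiaee and Aryan (2026) constrain training weights and note that this gives no formal guarantee for the classifier. Zeng et al. (2024) recover the fair Bayes classifier by random resampling, at rates derived from the form of that classifier. We know of no earlier condition, necessary or sufficient, under which (1) with $\rho>0$ is exact.

**Surrogate Consistency:** For $\rho=0$, model (1) minimizes a truncated loss (Wu and Liu, 2007; Brooks, 2011). We use the minimal conditional risk from calibration theory (Bartlett et al., 2006; Scott, 2012). The closest recent work is Song et al. (2026). They characterize consistency for a difference of two surrogate risks, with a fixed multiplier and unrestricted scores, through the derivatives of the losses at the origin. Model (1) falls outside that theory, and its criterion depends on the whole loss curve. Our guarantees also cover two-sided penalties and linear scores, without assuming that the fair Bayes classifier is linear.

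### 1.2 Summary of Contributions

(i) We characterize exactness by two explicit numbers and prove a linear calibration inequality (Theorem 2).

(ii) We show how to round any solution, optimal or not, to a linear classifier whose true objective is no larger (Proposition 4). We also give a finite-sample bound for the unrounded classifier (Proposition 5).

(iii) We show that the failure beyond the threshold can be total (Proposition 6).

(iv) We identify what a strong misclassification rate penalty learns (Proposition 7), and we give a repair for all four measures (Proposition 8).

Section 2 states the criterion. Sections 3 and 4 prove sufficiency and necessity. Section 5 studies two variations, and Section 6 concludes.

*Notation:* We write $\mathbb I(\cdot)$ for an indicator and $\mathbb E_j[U]=\mathbb E[U\,\mathbb I(g=j)]$, where $g$ is the group. For $e=(e_+,e_-)\in\mathbb R^2$, we let $D(e)=\max\{-e_+,0\}+\max\{-e_-,0\}$. Vector inequalities, including strict ones, hold in each coordinate.

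## 2 The Model and the Exactness Criterion

### 2.1 Model Formulation

Let $(x,g,y)\in\mathbb R^n\times\{1,2\}\times\{-1,1\}$ have distribution $\mathbb P$. Throughout, either $x$ has a density, or $\mathbb P$ is the empirical distribution of a sample with distinct feature vectors. For $\gamma\in(0,1/2]$, we call $\mathbb P$ *$\gamma$-regular* if $x$ has a density and $\gamma\le \mathbb P(y=1\mid x,g)\le1-\gamma$. It is *regular* if this holds for some $\gamma$.

The loss $\ell:\mathbb R\to[0,\infty)$ is continuous and nonincreasing, with $\ell(0)>0$ and $\ell(s)\to0$ as $s\to\infty$. It need not be convex. We consider three classes of scores:

- *blind*: $f=w^\top x+w_0$;
- *aware*: $f=w^\top x+w_{0g}$, that is, linear scores with $g$ among the features;
- *unrestricted*: all measurable $f(x,g)$.

A classifier $h(x,g)\in[0,1]$ is the probability of predicting $+1$. Its correctness $c_h$ equals $h$ if $y=1$ and $1-h$ if $y=-1$. A score defines the classifier $h_f=\mathbb I(f>0)$, whose correctness we write as $c_f$. A selection is a measurable function $z(x,g,y)\in\{0,1\}$.

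For any $[0,1]$-valued $z$, let

$$
v_j(z)=\big(\mathbb E_j[z\,\mathbb I(y=1)],\ \mathbb E_j[z\,\mathbb I(y=-1)]\big).
$$

The four measures of Ye and Xie have the form $F(z)=|r_1(z)-r_2(z)|$, where $r_j(z)=d^\top v_j(z)/W_j+k_j$. We assume $W_j>0$.

| Measure | $d$ | $W_j$ | $k_j$ |
|---|---|---|---|
| Overall misclassification rate (OMR) | $(1,1)$ | $\mathbb P(g=j)$ | $0$ |
| False positive rate (FPR) | $(0,1)$ | $\mathbb P(g=j,y=-1)$ | $0$ |
| Equal opportunity (EO) | $(1,0)$ | $\mathbb P(g=j,y=1)$ | $0$ |
| Demographic parity (DP) | $(1,-1)$ | $\mathbb P(g=j)$ | $\mathbb P(y=-1\mid g=j)$ |

*Table 1: The four fairness measures.*

For $t,\rho>0$, define

$$
L(f,z)=\mathbb E[z\,\ell(yf)],\qquad \Psi(z)=t\,\mathbb E[1-z]+\rho F(z),\qquad J(f,z)=L(f,z)+\Psi(z).
$$

Up to the constant $t$, $J$ is the objective of (1) without the regularizer. The true objective of a classifier is $R(h)=\Psi(c_h)$, which is $t$ times its error plus $\rho$ times its disparity. Let $J^*$ and $R^*$ be the infima of $J(f,z)$ and $R(h_f)$ over the chosen class. We consider only pairs with finite $J$, and call $\Delta=J(f,z)-J^*$ the optimality gap.

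We always have $J^*\le R^*$. Indeed, every classifier in the class comes from a score $f$ that is almost surely nonzero. For such a score, $L(kf,c_f)\to0$ as $k\to\infty$ by dominated convergence.

**Definition 1 (Exactness).** The model is *exact* on an instance if every sequence with $J(f_k,z_k)\to J^*$ satisfies

$$
\mathbb E[z_k]-\mathbb E[c_{f_k}]\to0\qquad\text{and}\qquad F(z_k)-F(c_{f_k})\to0.
$$

Under exactness, $J(f_k,z_k)\ge R(h_{f_k})-o(1)$. Hence $J^*=R^*$ and $R(h_{f_k})\to R^*$. For unrestricted scores, the last statement is Fisher consistency of the penalized model.

### 2.2 The Criterion

Call $M=\rho/\min_jW_j$ the *effective penalty*, and set

$$
T=\{(t,t)+\mu d:|\mu|\le M\},\qquad \sigma(e)=\max_{(a,b)\in T}(ae_++be_-)=t(e_++e_-)+M|d^\top e|.
$$

A point $(a,b)\in T$ gives possible prices for discarding a positive and a negative example. By the triangle inequality,

$$
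\Psi(z')-\Psi(z)\le\sum_j\sigma\big(v_j(z)-v_j(z')\big)\le (t+M)\,\mathbb E|z-z'|.\tag{2}
$$

Let $H(\eta)=\inf_s\{\eta\ell(s)+(1-\eta)\ell(-s)\}$, which is positive and concave on $(0,1)$. For $a,b>0$, define

$$
\kappa(a,b)=\Big(\inf_s\Big\{\frac{\ell(s)}a+\frac{\ell(-s)}b\Big\}\Big)^{-1}=\frac{a\eta}{H(\eta)},\qquad \eta=\frac b{a+b}.\tag{3}
$$

This function is continuous and nondecreasing in each argument. Finally, let

$$
a^*=\max\{a:(a,b)\in T,\ b\ge0\},\qquad b^*=\max\{b:(a,b)\in T,\ a\ge0\}.
$$

| Class | $\bar\kappa$ | $\nu$ |
|---|---|---|
| Blind | $\kappa(a^*,b^*)$ | $\min_{(a,b)\in T}\min\{a,b\}$ |
| Aware | $\kappa(a^*,b^*)$ | $\min_{(a,b)\in T}\max\{a,b\}$ |
| Unrestricted | $\sup\{\kappa(a,b):(a,b)\in T,\ a,b>0\}$ | $\min_{(a,b)\in T}\max\{a,b\}$ |

*Table 2: The two numbers that decide exactness.*

The number $\bar\kappa$ measures the incentive to select misclassified points, and $\nu$ measures the deterrent against discarding correct ones. Explicitly, $\nu=t-M$ for blind scores and for OMR, and $\nu=t$ otherwise.

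**Theorem 2.** *Fix the loss, the measure, the class of scores, and $t,M>0$.*

*(i) Suppose $\bar\kappa<1$ and $\nu>0$, and let $C=\max\{1/((1-\bar\kappa)\ell(0)),\,1/\nu\}$. On every $\gamma$-regular instance with effective penalty $M$, every $(f,z)$ satisfies*

$$
\mathbb E|z-c_f|\le \frac{2C}{\gamma}\Delta,\qquad R(h_f)-R^*\le\Big(1+\frac{2C(t+M)}\gamma\Big)\Delta.\tag{4}
$$

*In particular, the model is exact.*

*(ii) Suppose $\bar\kappa>1$ or $\nu<0$. Then the model is not exact on some regular instance with $n=1$ and effective penalty $M$.*

For the hinge loss, $H(\eta)=2\min\{\eta,1-\eta\}$, so $\kappa(a,b)=\max\{a,b\}/2$. This gives Table 3.

| Measure | Blind | Aware or unrestricted |
|---|---|---|
| OMR | $M<\min\{t,2-t\}$ | $M<\min\{t,2-t\}$ |
| EO, FPR | $M<\min\{t,2-t\}$ | $M<2-t$ |
| DP | $M<\min\{t,2-t\}$ | $t<1$ or $M<2-t$ |

*Table 3: Exact regions for the hinge loss.*

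We make three remarks.

(i) Since $M\ge2\rho$, the hinge model with OMR is outside its exact region whenever $\rho>1/2$. Ye and Xie tune $\rho$ up to 20.

(ii) For every loss, $\kappa(t+M,t)\to\infty$ as $M\to\infty$. Thus only DP, with the sensitive feature in the score, can be exact for all $M$. For DP we have $a^*=b^*=t+\min\{M,t\}$. When $M\ge t$, the positive points of $T$ are $(2t(1-\eta),2t\eta)$ with $0<\eta<1$. So the critical values of $t$ for exactness at all penalties are

$$
t_{\rm aware}=H(1/2),\qquad t_{\rm unrestricted}=\inf_{0<\eta<1}\frac{H(\eta)}{2\eta(1-\eta)}.
$$

Below these values, $C$ is bounded uniformly in $\rho$. The second formula compares the minimal risk of the loss with the Gini impurity.

(iii) For the hinge loss, both critical values equal 1. For the logistic loss, $H$ is the binary entropy, and

$$
H\Big(\frac{1+u}2\Big)=\ln2-\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}\ge(1-u^2)\ln 2,
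$$

with equality at $u=0$. The critical values are therefore $\ln2$ and $2\ln2$. Between them, the logistic model is Fisher consistent on regular instances for every $\rho$, yet it can be inexact over linear scores.

## 3 Sufficiency: From Selections to Classifiers

In this section, we round a selection to a classifier and then show that the rounded classifier is close to $h_f$.

### 3.1 Rounding for Linear Scores

The first step is a variant of the standard representation of a loss as a mixture of threshold losses (see Reid and Williamson, 2011).

**Lemma 3.** *For any $f,z$ and $a,b>0$, some rule $h=\mathbb I(f>\tau)$ with $\tau\in(-\infty,\infty]$ satisfies*

$$
a\,\mathbb E[z(1-h)\mathbb I(y=1)]+b\,\mathbb E[zh\,\mathbb I(y=-1)]\le\kappa(a,b)L(f,z).
$$

**Proof.** Write $\kappa=\kappa(a,b)$ and $q(s)=\min\{1,\kappa\ell(-s)/b\}$. The function $q$ is continuous and nondecreasing, and it vanishes at $-\infty$. Hence there is an independent random $\tau\in(-\infty,\infty]$ with $\Pr(\tau<s)=q(s)$.

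By definition, $bq(s)\le\kappa\ell(-s)$. By (3), $a(1-q(s))\le\kappa\ell(s)$. So the inequality holds on average over $\tau$, and thus for some $\tau$. ∎

A small error on the selected data is not enough, because some prices in $T$ may be negative. We therefore move the threshold further within each group, along its ROC curve as in Hardt et al. (2016). We allow infinite intercepts, which does not change $R^*$.

**Proposition 4.** *Let the class be blind or aware, and let $\nu\ge0$. For every $(f,z)$, there is a deterministic classifier $h$ in the class such that*

$$
R(h)+(1-\bar\kappa)L(f,z)+\nu\sum_jD(e_j)\le J(f,z),\qquad e_j=v_j(z)-v_j(c_h).\tag{5}
$$

*Within each group, either $h\le h_f$ or $h\ge h_f$ almost surely. In particular, $\bar\kappa\le1$ implies $J^*=R^*$.*

**Proof.** By (2), it suffices to find $h$ with $\sum_j[\sigma(e_j)+\nu D(e_j)]\le\bar\kappa L$.

For the blind class, $T\subseteq[\nu,a^*]\times[\nu,b^*]$. Hence

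$$
\sigma(e)+\nu D(e)\le a^*\max\{e_+,0\}+b^*\max\{e_-,0\}.
$$

Each coordinate of $e_j$ is at most the selected mass, with that group and label, that $h$ misclassifies. Lemma 3 with $(a^*,b^*)$ therefore gives the claim.

For the aware class, fix a group $j$ and let $L_j=\mathbb E_j[z\ell(yf)]$. We proceed in three steps.

**Step 1. A monotone path.** We build classifiers $h_u$, $u\in[0,1]$, that decrease from $h_0=1$ to $h_1=0$ on the group and include every rule $\mathbb I(f>\tau)$.

- If $x$ has a density, move a threshold on $w^\top x$ from $-\infty$ to $\infty$. If $w=0$, use a fixed nonzero direction instead.
- For a sample, perturb $w$ slightly to break ties. Then switch the points from 1 to 0 in order, one at a time and continuously.

The same direction is used in both groups.

The path $e(u)=v_j(z)-v_j(c_{h_u})$ is continuous, with $e_+$ nondecreasing and $e_-$ nonincreasing. Thus no point of the path is strictly greater than another. Moreover,

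$$
e_+(0)\le0\le e_-(0),\qquad e_-(1)\le0\le e_+(1).
$$

For any nonzero $p\ge0$, the function $e_+p_--e_-p_+$ therefore has a zero. So the path meets the line $\mathbb Rp$.

**Step 2. A good point on the path.** We claim that $\min_u[\sigma(e(u))+\nu D(e(u))]\le\bar\kappa L_j$.

*Case i: some point of the path is strictly negative.* By the minimax theorem, there is $\omega\ge0$ with $\omega_++\omega_-=1$ and $\sigma(-\omega)=-\nu$. The path contains a point $s\omega$. We must have $s<0$, since otherwise this point would be strictly greater than the negative one. At this point, $\sigma+\nu D=0$.

*Case ii: no point of the path is strictly negative.* Apply Lemma 3 to the selection $z\,\mathbb I(g=j)$. It gives $u_0$ and $\alpha,\beta\ge0$ with

$$
e(u_0)\le(\alpha,\beta),\qquad a^*\alpha+b^*\beta\le\bar\kappa L_j.
$$

Linear programming duality, applied to the definitions of $a^*$ and $b^*$, gives $k,k'\ge0$ with $\sigma(1,k)=a^*$ and $\sigma(k',1)=b^*$. For $\varepsilon>0$, set

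$$
p=\alpha(1,k)+\beta(k',1)+\varepsilon(1,1).
$$

Then $p>0$ and $p>e(u_0)$. Since $\sigma$ is sublinear, $0\le\sigma(p)\le\bar\kappa L_j+\varepsilon\sigma(1,1)$.

The path contains a point $sp$. The case assumption excludes $s<0$, and $p>e(u_0)$ excludes $s\ge1$. At this point, $D=0$ and $\sigma\le\sigma(p)$. Letting $\varepsilon\to0$ proves the claim.

**Step 3. No point is split.** For a sample, the path moves along edges of the grid $\mathbb Z^2/N$. The kinks of $\sigma+\nu D$ lie on the lines $e_+=0$, $e_-=0$ and $e_+=\pm e_-$. So this function is affine on every grid edge. Its minimum is attained at a grid point, where $h_u$ is deterministic. Summing over the groups completes the proof. ∎

We remark that Proposition 4 needs no label noise. If $\bar\kappa\le1$ and $\nu\ge0$, then (1) with $\lambda=0$ has the same optimal value, up to the constant $t$, as 0–1 loss minimization with the true fairness penalty. The rounding sorts the scores and scans the thresholds. It can be applied to any iterate of the iterative refining strategy of Ye and Xie.

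### 3.2 Proof of Theorem 2(i)

The second inequality in (4) follows from the first, from (2), and from $J^*\le R^*$. Exactness also follows from the first. We now prove the first inequality.

**Linear scores.** Take $h$ from Proposition 4. Let $A_j=\mathbb E_j[z(1-c_f)]$, $A=\sum_jA_j$, and $\bar D=\sum_jD(e_j)$. A misclassified point has loss at least $\ell(0)$, so $A\le L/\ell(0)$. Since $R(h)\ge J^*$, inequality (5) gives

$$
A+\bar D\le C\Delta.\tag{6}
$$

Suppose that $h\le h_f$ in group $j$. Then

$$
\mathbb E_j\big[|h-h_f|\,\mathbb I(y=-1)\big]=\mathbb E_j\big[\big((c_h-z)+(z-c_f)\big)\mathbb I(y=-1)\big]\le D(e_j)+A_j.\tag{7}
$$

If $h\ge h_f$, the same bound holds with the label $y=1$. Each label has conditional probability at least $\gamma$, so $\mathbb E|h-h_f|\le(A+\bar D)/\gamma$. Finally,

$$
\mathbb E|z-c_f|=2A+\mathbb E[c_f-z]\le2A+\bar D+\mathbb E|h-h_f|.\tag{8}
$$

Since $\gamma\le1/2$, the right-hand side is at most $2(A+\bar D)/\gamma\le2C\Delta/\gamma$.

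**Unrestricted scores.** We choose $h\in[0,1]$ separately at each $(x,g)$. Let $\eta=\mathbb P(y=1\mid x,g)$, and let $e$ be the conditional contribution of this point to $v_g(z)-v_g(c_h)$.

*Case i: exactly one label is selected.* Predict that label. Then $e=0$.

*Case ii: both labels are selected.* Then $e=(\eta(1-h),(1-\eta)h)$. By the minimax theorem,

$$
\min_h\sigma(e)=\max_{(a,b)\in T}\min\{a\eta,b(1-\eta)\}\le\bar\kappa\big(\eta\ell(f)+(1-\eta)\ell(-f)\big).
$$

The inequality follows from (3) when $a,b>0$. Otherwise the inner minimum is nonpositive.

*Case iii: neither label is selected.* Then $e=-(\eta h,(1-\eta)(1-h))$, and

$$
\min_h\sigma(e)=-\min_{(a,b)\in T}\max\{a\eta,b(1-\eta)\}\le-\gamma\nu.
$$

Taking the smallest minimizer in each case makes $h$ measurable. Let $\pi$ be the probability of Case iii. By (2) and Jensen's inequality,

$$
R(h)+(1-\bar\kappa)L+\gamma\nu\pi\le J(f,z).
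$$

By Lyapunov's convexity theorem, a $[0,1]$-valued function has the same integrals against finitely many nonatomic finite measures as some indicator function. Hence $R(h)\ge R^*\ge J^*$.

Outside Case iii, $z$ can differ from $c_f$ only where the label not predicted by $h_f$ is selected. There the conditional selected loss is at least $\gamma\ell(0)$. Thus

$$
\mathbb E|z-c_f|\le\pi+\frac{L}{\gamma\ell(0)}\le \frac{C\Delta}{\gamma}.\qquad\blacksquare
$$

We add three remarks.

(i) Bound (4) holds for all $(f,z)$, so it covers solutions computed with $\lambda>0$. For optimal solutions of the regularized problem, $\Delta\to0$ as $\lambda\downarrow0$.

(ii) Label noise cannot simply be dropped. Take aware DP with $t<H(1/2)$ and $M\ge t$. Let the groups have equal size, one entirely positive and one entirely negative. Then $J^*=R^*=t/2$. Discarding the first group and scaling up a perfect classifier approaches this value. The reported gap is 0 and the true gap is 1.

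(iii) The population proof of the first bound in (4) uses only the first inequality in (2), with $T$ compact, convex and containing $(t,t)$. It therefore extends to any number of groups and to equalized odds.

### 3.3 A Finite-Sample Guarantee

An empirical distribution is not regular. However, the labels between two hyperplanes are still mixed with high probability, and this is enough.

**Proposition 5.** *Draw $N$ independent points from a $\gamma$-regular distribution, and let $\Lambda=2(n+1)\ln(N+1)+\ln(4/\delta)$. With probability at least $1-\delta$, the following holds for every blind or aware model on the sample with $\bar\kappa<1$ and $\nu>0$. Every $(f,z)$ with empirical optimality gap $\Delta$ satisfies*

$$
\frac1N\sum_{i=1}^N|z_i-c_f(x_i,g_i,y_i)|\le\frac{3C}\gamma\Delta+\frac{4\Lambda}{\gamma N}.
$$

**Proof.** Condition on all $(x_i,g_i)$. Let $S$ be a fixed set of indices, and let $K$ count its points with a fixed label. Then $\mathbb E\exp(-K)\le\exp(-\gamma|S|/2)$. By Markov's inequality, $K\ge\gamma|S|/2-\Lambda$ except with probability $\exp(-\Lambda)$.

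By Sauer's lemma, half-spaces cut out at most $(N+1)^{n+1}$ subsets of the sample. Take a union bound over pairs of half-spaces, both groups and both labels. With probability at least $1-\delta$, the bound on $K$ holds for every set on which two linear classifiers disagree within a group.

Inequalities (6)–(8) hold for the empirical distribution. By (7) and the bound on $K$,

$$
\mathbb E|h-h_f|\le\frac{2(A+\bar D)}{\gamma}+\frac{4\Lambda}{\gamma N}.
$$

Substituting this into (8) and using (6) proves the result. ∎

## 4 Necessity: Instances on Which the Selection Misreports

In this section, we let $I_-=[-2,-1]$ and $I_+=[1,2]$. Recall that $J^*<R^*$ rules out exactness.

### 4.1 Proof of Theorem 2(ii) When $\bar\kappa>1$

**Step 1. A reference group.** Let both groups have the same fraction $\eta\in(0,1)$ of positive labels. In group 2, the negatives are uniform on $I_-$ and the positives are uniform on $I_+$. Give group 1 a probability $p\le1/2$ with $Mp/(1-p)\le t/2$, and set $\rho=MW_1$.

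For all four measures, the full selection $z\equiv1$ has $F=0$, and $\rho/W_2\le t/2$. For any $[0,1]$-valued $z$, write $e_j=v_j(1-z)\ge0$. Then

$$
\Psi(z)\ge\sigma(e_1)+\frac t2\,\mathbb E_2[1-z].\tag{9}
$$

We will use the scores $f_\varepsilon=\tau+x/\sqrt\varepsilon$, which belong to all three classes.

**Step 2. Unrestricted scores.** Choose a positive $(a,b)\in T$ with $\kappa(a,b)>1$, and let $\eta=b/(a+b)$. In group 1, let $x$ be uniform on $[0,\varepsilon]$ and independent of $y$.

For every classifier $h$, the choice $z=c_h$ gives $ae_{1+}+be_{1-}=pa\eta$. By (9) and (3), $R^*\ge p\kappa(a,b)H(\eta)$. On the other hand, as $\varepsilon\to0$,

$$
J(f_\varepsilon,1)\to p\big(\eta\ell(\tau)+(1-\eta)\ell(-\tau)\big).
$$

For suitable $\tau$, this limit is arbitrarily close to $pH(\eta)$. Hence $J^*<R^*$ for small $\varepsilon$.

**Step 3. Linear scores.** Let $\eta=b^*/(a^*+b^*)$. In group 1, spread half of the positives uniformly on $[-\varepsilon,0]$ and half on $I_+$. Spread half of the negatives uniformly on $I_-$ and half on $[0,\varepsilon]$.

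From left to right, the labels on the four intervals are $-,+,-,+$. So every linear classifier misclassifies one whole interval. For $e\ge0$, we have $\sigma(e)\ge\max\{a^*e_+,b^*e_-\}$. Hence (9) gives

$$
R^*\ge pa^*\eta/2=p\bar\kappa H(\eta)/2.
$$

As in Step 2, $J(f_\varepsilon,1)$ can be made arbitrarily close to $pH(\eta)/2$. Again $J^*<R^*$.

**Step 4. Regularity.** Fix $\tau$ and $\varepsilon$, flip each label with probability $\gamma$, and reset $\rho=M\min_jW_j$. This changes $\Psi(z)$ by $O(\gamma)$ uniformly in $z$. It also changes $L(f_\varepsilon,1)$ by $O(\gamma)$, because $f_\varepsilon$ is bounded on the support. For small $\gamma$, the instance is regular and $J^*<R^*$ still holds. ∎

### 4.2 Proof of Theorem 2(ii) When $\nu<0$

Here $M>t$, and either the class is blind or the measure is OMR. Exchanging the labels reduces FPR to EO.

In group 2, let $x$ be uniform on $I_-\cup I_+$. The positive label has probability $1/4$ on $I_-$ and $3/4$ on $I_+$. Group 1 has a small probability $p$, is uniform on $I_+$, and has the positive label with probability $7/8$ everywhere. Set $\rho=MW_1$. The classifier $h^\circ=\mathbb I(x>0)$ has $r_1>r_2$ for OMR, EO and DP.

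*Case i: blind scores.* Changing $h^\circ$ on a subset of the support of length $\beta$ raises the error mass of group 2 by $(1-p)\beta/4$. All other terms of $R$ change by $O(p)\beta$. So $R^*=R(h^\circ)$ for small $p$.

Start from $z=c_{h^\circ}$ and discard a small mass $\xi$ of positives in group 1. This changes $\Psi$ by $(t-M)\xi<0$. The scores $kx$ send $L$ to zero, so $J^*<R^*$.

*Case ii: OMR with aware or unrestricted scores.* A classifier with group accuracies $s_1,s_2$ has $s_2\le3/4$. Hence

$$
R=t(1-s_2)-tp(s_1-s_2)+Mp|s_1-s_2|\ge t/4.
$$

Start from $z=c_{h^\circ}$ and discard a mass $p/8$ of positives in group 1. Then $J(kx,z)\to t/4$. If the model were exact, we would have $J^*=R^*\ge t/4$, so this sequence would be minimizing. But it reports a gap of $0$ while the true gap is $1/8$, a contradiction. ∎

### 4.3 The Size of the Failure

A loss is *classification-calibrated* if, for every $\eta\ne1/2$, restricting the infimum in $H(\eta)$ to $s(2\eta-1)\le0$ strictly increases it (Bartlett et al., 2006). The hinge and logistic losses have this property. For such losses, the failure can affect every near-optimal solution.

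**Proposition 6.** *Let $\ell$ be classification-calibrated, and suppose that $\kappa(a,b)>1$ for some positive $(a,b)\in T$. There is $\Gamma>0$, equal to $1$ for EO and FPR and to $1/2$ for OMR, with the following property. For every $\zeta>0$, there is a regular instance with effective penalty $M$ on which, in each of the three classes, every $(f,z)$ with sufficiently small $\Delta$ satisfies*

$$
F(z)\le\zeta,\qquad F(c_f)\ge\Gamma-\zeta.
$$

**Proof.** Write $(a,b)=(t,t)+\mu d$. By monotonicity of $\kappa$, we may take $\mu=M$ for OMR, EO and FPR. By continuity, we may take $\mu\neq0$ for DP. Use the instance from Step 2 of Section 4.1. Then $\eta<1/2$ for EO, $\eta>1/2$ for FPR, $\eta=1/2$ for OMR, and $\eta\ne1/2$ for DP.

By (9), $J$ is at least the selected loss plus charges for discarded mass. The charges are $a$ and $b$ in group 1, and $t/2$ in group 2. They give the following pointwise costs.

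- In group 1, selecting both labels costs at least $H(\eta)$. It costs a fixed amount more if $\eta\ne1/2$ and $h_f$ predicts the less likely label.
- In group 1, discarding either label costs at least $a\eta=b(1-\eta)>H(\eta)$.
- In group 2, a discarded or misclassified point costs at least $\min\{t/2,\ell(0)\}$.

So the probability of these costly events is at most a constant times $J-pH(\eta)$, and the constant does not depend on $\varepsilon$. The scores $f_\varepsilon$ show that $J^*\to pH(\eta)$ as $\varepsilon\to0$. Hence this probability is arbitrarily small when $\varepsilon$ and $\Delta$ are small.

Outside these events, $z=1$ and $h_f$ is perfect on group 2. If $\eta\neq1/2$, then $h_f$ also predicts the more likely label throughout group 1. If $\eta=1/2$, its accuracy on group 1 is $1/2$. Thus $F(z)$ is near 0, while $F(c_f)$ is near $1$ for EO and FPR, $1/2$ for OMR, and $\min\{\eta,1-\eta\}$ for DP.

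Finally, add label noise as in Step 4. The noisy objective is at least $(1-\gamma)J-O(\gamma)$ uniformly in $(f,z)$, and at most $J+O(\gamma)$ at $(f_\varepsilon,1)$. So for small $\gamma$, its near-minimizers are near-minimizers of $J$. Since $F$ changes by $O(\gamma)$, the conclusion persists. ∎

For example, take the aware hinge model with EO and $t<2$. It is exact on all regular instances when $M<2-t$. For every $M>2-t$, the reported gap can be wrong by almost 1.

## 5 Variations: Beyond the Exact Region

### 5.1 Connection to Minimax Fairness

OMR is the main example of Ye and Xie, and it is inexact for large $\rho$. For small $t$, the model still has a clear meaning. It minimizes the largest group error, the objective studied by Martinez et al. (2020) and Diana et al. (2021).

Let $\mathrm{err}_j(h)$ be the error rate in group $j$. Let $V=\inf_f\max_j\mathrm{err}_j(h_f)$ over any one of the three classes.

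**Proposition 7.** *Suppose that $x$ has a density and the measure is OMR. Let $p=\min_j\mathbb P(g=j)$. If $t<2pH(1/2)$ and $\rho\ge t(1-p)$, then $J^*=tV$. Moreover, every minimizing sequence satisfies $\max_j\mathrm{err}_j(h_{f_k})\to V$.*

**Proof.** Let $s_j=\mathbb E[z\mid g=j]$, and assume without loss of generality that $s_1\ge s_2$. Then

$$
\Psi(z)=t(1-s_2)+\big(\rho-t\,\mathbb P(g=1)\big)(s_1-s_2)\ge t\big(1-\min_js_j\big).
$$

Lemma 3 with $a=b=1$ gives a classifier in the class with $\mathrm{err}_j\le1-s_j+L/(2pH(1/2))$ for both $j$. Hence

$$
J\ge tV+\Big(1-\frac t{2pH(1/2)}\Big)L.
$$

Conversely, start from $z=c_f$, discard correct points of the more accurate group until $s_1=s_2$, and scale up $f$. This shows that $J^*\le tV$.

Along a minimizing sequence, therefore, $L\to0$ and $\limsup(1-\min_js_j)\le V$. The result follows from $\mathrm{err}_j(h_f)\le1-s_j+L/(p\ell(0))$. ∎

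### 5.2 Relabeling Instead of Discarding

A discarded point is counted as an error, but the classifier is never trained to err on it. This suggests keeping the point with its label reversed. Relabeling for fairness appears in Kamiran and Calders (2012) and, in mixed-integer form, in Bandi and Bertsimas (2021). Here it gives the objective

$$
J'(f,z)=L'(f,z)+\Psi(z),\qquad L'(f,z)=\mathbb E\,\ell\big((2z-1)yf\big).
$$

**Proposition 8.** *Suppose $\kappa'=(t+M)/(2H(1/2))<1$. For every measure and every class, and without any assumption on label noise, $\inf J'=R^*$ and*

$$
\mathbb E|z-c_f|\le\frac{J'(f,z)-R^*}{(1-\kappa')\ell(0)}.
$$

**Proof.** Scaling gives $\inf J'\le R^*$ as in Section 2.1. Apply Lemma 3 with $a=b=1$ to the labels $(2z-1)y$, with all points selected. It yields $h$ in the class with $\mathbb E|z-c_h|\le L'/(2H(1/2))$. By (2),

$$
R^*\le R(h)\le J'-(1-\kappa')L'.
$$

Finally, $z\ne c_f$ implies $(2z-1)yf\le0$. So $\mathbb E|z-c_f|\le L'/\ell(0)$. ∎

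We remark that (i) the minimizers of $R$ depend only on $\rho/t$, so every trade-off can be reached by scaling $t$ and $\rho$ down together; (ii) the classifier step remains convex for a convex loss; and (iii) the selection step is that of Ye and Xie, with $\ell(y_if(x_i))$ replaced by $\ell(y_if(x_i))-\ell(-y_if(x_i))$.

## 6 Conclusion

We determined when the fairness of the selected subdata is the fairness of the trained classifier. The model is exact on all regular instances if $\bar\kappa<1$ and $\nu>0$, and it fails on some regular instance if either inequality is strictly reversed.

Two questions remain open. First, on the boundary, Proposition 4 still gives $J^*=R^*$ and a valid rounding for linear scores, but we have not classified exactness of the unrounded classifier there. Second, the guarantees for that classifier depend on the global optimality gap, and we do not claim that iterative refining closes this gap.
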